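\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\osc}{\operatorname{osc}}
\begin{document}

\title{Vicious Walkers, Hidden Walkers, \\
and the Rigidity of $\beta=2$ in Dyson Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask which long-range forces can be generated by finitely many walkers
on a line that interact only at contact, when the system may be
conditioned on its future and some walkers may be hidden. The dynamics is
assumed to be Markovian, time-homogeneous and diffusive, with overlapping
transition laws at times $t$ and $2t$, and the conditioning weight is
assumed to be square integrable. The contact rule is otherwise arbitrary.
We prove that if the visible walkers form a diffusion with unit noise and
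smooth drift, then it is a Doob transform of independent Brownian motions
in one-body potentials. Dyson Brownian motion therefore occurs only at
$\beta=2$, the value given by vicious walkers. For $\beta\neq2$, a bounded
number of walkers with diffusion constants at most $M$, uniform overlap
and a conditioning cost polynomial in $M$ stay at total variation distance
at least $cM^{-3/2}(\log M)^{-4}$ from it. For every $\beta>2$ we
construct such walkers at distance $M^{-3/2+o(1)}$, so that the exponent
$3/2$ is sharp in this range.\\
PACS numbers: 05.40.-a, 02.50.Ey, 02.50.Ga
\end{abstract}

\maketitle

Vicious walkers are independent random walkers on a line, conditioned so
that no two of them meet during a prescribed period \cite{Fis84}. Katori
and Tanemura \cite{KT} studied their diffusion scaling limit as a process
in time. When meetings are forbidden forever, they obtained the case
$\beta=2$ of Dyson Brownian motion \cite{Dys62,Gra99},
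\begin{equation}
dX_i=dB_i+\frac{\beta}{2}\sum_{j\neq i}\frac{dt}{X_i-X_j},
\qquad 1\leq i\leq n.
\label{eqn:dyson}
\end{equation}
When meetings are forbidden only until the time of observation, they
obtained at that one time the eigenvalue law of the Gaussian orthogonal
ensemble (GOE), which has $\beta=1$. Their conclusion was that coarse
graining can turn a contact interaction into a long-range force.

In this Letter we ask how far that conclusion extends. Can another
contact rule produce (\ref{eqn:dyson}) with another $\beta$, or a
different force altogether? The question is delicate when some walkers are
not observed, because averaging over them also creates forces. In Warren's
process \cite{War07}, Brownian motions are merely reflected off one
another, with no conditioning, and yet the top row obeys
(\ref{eqn:dyson}) with $\beta=2$. Moreover, laws at a single time do not
single out $\beta=2$. Besides the GOE, vicious walkers give the symplectic
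ensemble, $\beta=4$, when every other one of $2n+1$ walkers is hidden
\cite{FR01}. The known extensions of the limit theorem to general steps
\cite{EKDW} and of Warren's construction to general diffusions \cite{AOW}
lead again to conditioned independent particles. The chains of Gorin and
Shkolnikov \cite{GS15} do reach general $\beta$, but their jump rates are
long-ranged from the start. We know of no earlier result that rules out a
realization of $\beta\neq2$ with hidden walkers.

We will show that, for finite systems satisfying conditions (C1)--(C3)
below, the Doob transform used in \cite{KT} is the only mechanism, up to
one-body potentials. We then bound from below the error made in
approximating (\ref{eqn:dyson}) with $\beta\neq2$ by means of fast hidden
walkers, and for $\beta>2$ we give an example with the same exponent. All
statements concern continuum systems. They bear on a lattice model when
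its hidden walkers, as well as its visible ones, have a scaling limit.

The proof rests on the observation that two distant groups of walkers have
no sharp common clock. Their correlations cannot distinguish equal times
from nearly equal times, whereas a pair potential can. A related principle
for multi-time Schr\"odinger equations, without hidden particles, is due
to Petrat and Tumulka \cite{PT14}. The two quantities that our test
detects are the reciprocal characteristics of Krener and Clark \cite{KC}.
Our use of overlapping transition laws is borrowed from the zero--two law
and its version for analytic semigroups \cite{OSB}.

\bigskip

Let $n\geq2$, $\bW_n=\{x\in\mathbb{R}^n:x_1<\cdots<x_n\}$ and
$h_n(x)=\prod_{i<j}(x_j-x_i)$. Let $J$ be a finite set of walkers that
contains $1,\dots,n$. These $n$ are called {\it visible} and the others
{\it hidden}. Walker $j$ has a position $X_j\in\mathbb{R}$ and an internal
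state in a finite set. We write $X=(X_1,\dots,X_n)$. For each $I\subset J$
we are given a Borel set $E_I$, possibly empty, of configurations of the
walkers in $I$, and a time-homogeneous Markov process $Z$ on $E_I$ with
laws $\bP^I_z$. It may be killed at a time $\zeta$, and the positions are
continuous before $\zeta$. Its sub-Markov transition kernel is $P^I_t$.
The norm $\|A\|$ of a signed kernel is the supremum over $z$ of the total
mass of $|A(z,\cdot)|$. For $K,M\geq2$ we speak of a
{\it $(K,M)$ contact system} if $|J|\leq K$ and the following conditions
hold.

(C1) {\it Locality.} Let $z\in E_J$, let $a$ be an unoccupied point
between two walkers, and let $I,I'$ be the sets of walkers on its two
sides. Then $z_I\in E_I$ and $z_{I'}\in E_{I'}$. For each $t$, the laws
$\bP^J_z$ and $\bP^I_{z_I}\otimes\bP^{I'}_{z_{I'}}$ agree on those paths
over $[0,t]$ in which nobody is killed and nobody visits $a$.

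(C2) {\it Diffusive speed.} For all $I$, $z\in E_I$, $0<t\leq1$ and $u>0$,
$$
\bP^I_z\Big(\zeta>t,\ \max_{j\in I}\sup_{s\leq t}|X_j(s)-X_j(0)|\geq u\Big)
\leq Ke^{-u^2/(KMt)} .
$$

(C3) {\it Overlap.} For all $I$ and $0<t\leq1$, we have
$\|P^I_{2t}-P^I_t\|\leq2-1/K$.

Thus $M$ plays the role of the largest diffusion constant. We assume
neither reversibility nor translation invariance. Condition (C3) asks only
for some improvement on the trivial bound $2$, and it has a simple
{\it coupling criterion}. It holds if two runs from $z$, of lengths $t$
and $2t$, can be coupled so that with probability at least $1/K$ they end
in the same configuration or one of them is killed. Indeed, on that event
a test function bounded by $1$ contributes at most $1$ to the difference.

For example, independent Brownian motions with arbitrary diffusion
constants, killed when prescribed pairs meet, form a contact system,
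because Gaussian laws at times $t$ and $2t$ overlap. For Brownian motions
that reflect or push each other, the criterion holds if at time $t/2$ all
interacting pairs are at distance at least $c\sqrt t$ with probability at
least $c$, for some $c>0$ independent of $z$ and $t$. In Warren's process
this happens when the driving noises follow a straight line into the
interior of the interlacing cone.

We observe the system during $[0,1]$ and allow a condition on its future.
Given an initial law $\mu$ and a function $\Psi\geq0$ on $E_J$, normalized
so that $\bQ$ is a probability, put
\begin{equation}
\bQ[F]=\bE^J_\mu\big[F\,\Psi(Z(1));\,\zeta>1\big],\qquad
\Lambda^2=\bE^J_\mu\big[\Psi(Z(1))^2;\,\zeta>1\big].
\label{eqn:Q}
\end{equation}
We call $\Lambda$ the {\it cost} and always assume $\Lambda<\infty$.
Conditioning on survival up to a time $T\geq1$, an event of probability
$p$, has cost at most $p^{-1/2}$. The limit $T\to\infty$ for vicious
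walkers corresponds to $\Psi\propto h_n$.

Let $D\subset\bW_n$ be open and convex, and let
$b:(0,1)\times D\to\mathbb{R}^n$ be smooth. We say that $X$ is a
{\it diffusion in $D$ with drift $b$} if $X(t)\in D$ almost surely for
each $t\in(0,1)$, and if $X$ solves, in its own filtration, the martingale
problem for $\frac12\Delta+b\cdot\nabla$ with test functions in
$C_c^\infty((0,1)\times D)$. For each $\beta>0$ and $x\in\bW_n$, the
solution of (\ref{eqn:dyson}) from $x$ is such a diffusion in $\bW_n$
\cite{CL97}. We denote its law by $\bP^{(\beta)}_x$. We will use the known
form of its transition density \cite{Ros},
\begin{equation}
p^{(\beta)}_t(x,y)=C_{n,\beta}\,t^{-n/2-\beta n(n-1)/4}
e^{-(|x|^2+|y|^2)/2t}\,{\cal J}_\beta(x,y/t)\,h_n(y)^\beta,
\qquad e^{-|x||y|}\leq{\cal J}_\beta(x,y)\leq e^{|x||y|},
\label{eqn:dunkl}
\end{equation}
where the generalized Bessel function ${\cal J}_\beta$ is continuous on
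$\mathbb{R}^n\times\mathbb{R}^n$.

We consider two cases. In case (I) the system is fixed, and in case (II)
the hidden walkers become fast.

\medskip

{\it Case} (I) {\it $M$ fixed}. Suppose that under $\bQ$ the visible
walkers of a contact system form a diffusion in $D$ with drift $b$. We
will prove the following three statements.

(I-1) {\it There are a smooth function $h>0$ and one-body potentials
$V_i$ such that}
\begin{equation}
b=\nabla\log h,\qquad
\partial_th+\tfrac12\Delta h=\sum_{i=1}^nV_i(t,x_i)\,h
\quad\text{on }(0,1)\times D.
\label{eqn:main}
\end{equation}

(I-2) {\it If $b$ is the drift in (\ref{eqn:dyson}) with $\beta>0$, then
$\beta=2$.}

(I-3) {\it Suppose that $D=\bW_n$, that the visible walkers never meet,
and that $b$ is independent of time and scale invariant,
$b(\lambda x)=b(x)/\lambda$ for $\lambda>0$. Then $b=\nabla\log h_n$, that
is, $X$ is Dyson Brownian motion with $\beta=2$.}

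The processes of \cite{KT} are instances of (\ref{eqn:main}) with
$V_i=0$, where $h$ is a survival probability or $h_n$. In (I-3) the force
is not assumed to be a sum of two-body terms. The Coulomb form and its
strength are both conclusions. By (I-2), the GOE law found in \cite{KT}
cannot be upgraded to the GOE eigenvalue process in any contact system.

\medskip

{\it Case} (II) $M\to\infty$. Fix $n$, $\beta$ and $x\in\bW_n$. Let
$d_\beta(K,M)$ be the infimum of the total variation distance between the
laws of $(X(t))_{0\leq t\leq1}$ under $\bQ$ and under $\bP^{(\beta)}_x$.
The infimum is over all $(K,M)$ contact systems, all initial laws, and all
$\Psi$ of cost $\Lambda\leq M^K$.

(II-1) {\it If $\beta>0$ and $\beta\neq2$, then for every $K$ there is
$c>0$ such that}
\begin{equation}
d_\beta(K,M)\geq c\,M^{-3/2}(\log M)^{-4}\qquad\text{for all }M\geq2.
\label{eqn:lower}
\end{equation}

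(II-2) {\it If $\beta>2$ and $K\geq K_0(n,\beta)$, then}
\begin{equation}
d_\beta(K,M)=M^{-3/2+o(1)}\qquad\text{as }M\to\infty.
\label{eqn:sharp}
\end{equation}

The example behind (II-2) consists of $n$ vicious Brownian walkers and one
hidden walker for each pair of them. Each hidden walker carries one bit of
memory, and the only condition imposed is survival.

\bigskip

Now we construct the test on which (I-1) and (II-1) rest. Fix two visible
walkers $i\neq j$, a small $\delta>0$ and a positive multiple $k$ of $4$.
Put $\tau=(3k+1)\delta$. To a time slot $[s,s+\delta]$ we attach the
variables
\begin{align*}
\xi_i(s)&=\sin\frac{X_i(s+\delta/3)-\frac23X_i(s)-\frac13X_i(s+\delta)}
{\sqrt\delta},\\
\tilde\xi_j(s)&=\sin\frac{X_j(s+2\delta/3)-\frac13X_j(s)
-\frac23X_j(s+\delta)}{\sqrt\delta}.
\end{align*}
To the window $[t,t+\tau]$ we attach
\begin{equation}
U(t)=\tilde\xi_j\big(t+\tfrac32k\delta\big)\;
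2^{-k}\sum_{l=0}^k(-1)^l\binom kl\,\xi_i\big(t+(k+l)\delta\big).
\label{eqn:U}
\end{equation}
Clearly $|U(t)|\leq1$. Only in the term $l=k/2$ are the two walkers
observed in the same slot. Its coefficient is
$\omega_k=2^{-k}\binom{k}{k/2}$, which is of order $k^{-1/2}$.

We first claim that $U$ has a very small mean in any contact system. Let
$t+\tau\leq1$ and $d>0$. Let $G$ be a complex function of the path up to
time $t$, with $|G|\leq1$, which vanishes unless $|X_i(t)-X_j(t)|\geq d$.
Then
\begin{equation}
\big|\bQ[G\,U(t)]\big|\leq2\Lambda\sqrt{e_*},\qquad
e_*=\Big(1-\frac1{8K^2}\Big)^k+3K\exp\Big(-\frac{d^2}{4K^3M\tau}\Big).
\label{eqn:small}
\end{equation}

To prove this, fix $I\subset J$ and write $P=P^I_\delta$ and
$\theta=1/(2K)$. For a signed kernel $A$ on $E_I$ define
${\cal D}A=PAP^2-P^2AP$. Let $R(z,\cdot)$ be the minimum of the measures
$P(z,\cdot)$ and $P^2(z,\cdot)$, and write $P=R+S$ and $P^2=R+S'$.
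Condition (C3) says that $S1+S'1\leq2-2\theta$. Since $P^21\leq P1$, we
have $S'1\leq S1$, and hence $\|S'\|\leq1-\theta$. The term $RAR$ cancels
in ${\cal D}A$, leaving
$$
{\cal D}A=SAP^2+RAS'-S'AP-RAS .
$$
If $\|A\|\leq1$ and $|f|\leq1$, then, using $S1+R1\leq1$ and
$R1\leq1-S'1$, we get pointwise
$$
|({\cal D}A)f|\leq S1+(1-\theta)R1+S'1+R1
\leq1+S'1+(1-\theta)(1-S'1)\leq2-\theta^2 .
$$
Left and right multiplications commute, so iteration gives
\begin{equation}
\Big\|2^{-k}\sum_{l=0}^k(-1)^l\binom klP^{k+l}AP^{2k-l}\Big\|
=2^{-k}\|{\cal D}^kA\|\leq\Big(1-\frac1{8K^2}\Big)^k .
\label{eqn:comm}
\end{equation}

Next take $z\in E_J$ with $|x_i-x_j|\geq d$, and a function $f$ on $E_J$
with $|f|\leq1$, extended by zero outside $E_J$. We show that
\begin{equation}
\big|\bE^J_z[U(0)f(Z(\tau));\,\zeta>\tau]\big|\leq e_* .
\label{eqn:window}
\end{equation}
Between $x_i$ and $x_j$ there is a point $a$ at distance at least $d/(2K)$
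from every walker. It splits $J$ into groups $I\ni i$ and $I'\ni j$. By
(C1), and by (C2) for $J$, $I$ and $I'$, replacing $\bP^J_z$ with the
product law changes the expectation by at most the second term of $e_*$.
Under the product law, fix the whole path of the group $I'$. Then
$\tilde\xi_j$ is a constant of modulus at most $1$, and $f$ is a function
on $E_I$. Define a kernel of norm at most $1$ by
$Af(z')=\bE^I_{z'}[\xi_i(0)f(Z(\delta));\zeta>\delta]$. By the Markov
property, the expectation of $\xi_i((k+l)\delta)f(Z(\tau))$ over the
surviving paths of $I$ is $P^{k+l}AP^{2k-l}f(z_I)$. Thus (\ref{eqn:comm})
proves (\ref{eqn:window}).

Finally, replace $\Psi$ in (\ref{eqn:Q}) by $\min(\Psi,\lambda)$. This
changes $\bQ[GU(t)]$ by at most $\Lambda^2/\lambda$. The Markov property
at times $t$ and $t+\tau$, together with (\ref{eqn:window}), bounds what
remains by $\lambda e_*$. The choice $\lambda=\Lambda/\sqrt{e_*}$ proves
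(\ref{eqn:small}).

\bigskip

We next compute the mean of $U$ for a diffusion in $D$ with drift $b$.
Let ${\cal F}_t$ be its own filtration, and let $\delta\to0$ with
$k\leq\delta^{-1/2}$. We claim that, uniformly for $(t,X(t))$ in a compact
subset of $(0,1)\times D$,
\begin{equation}
\bE[U(t)\,|\,{\cal F}_t]=\omega_k\delta\,
\big\{c_1(\partial_ib_j-\partial_jb_i)(t,X(t))+o(1)\big\}.
\label{eqn:curl}
\end{equation}
If moreover $b=\nabla\phi$, then
\begin{equation}
\bE[U(t)\,|\,{\cal F}_t]=-\omega_k\delta^2
\big\{c_2\,\partial_i\partial_jV(t,X(t))+o(1)\big\},\qquad
V=\partial_t\phi+\tfrac12\Delta\phi+\tfrac12|\nabla\phi|^2 .
\label{eqn:mixed}
\end{equation}
Here $c_1$ and $c_2$ are positive numerical constants.

The process leaves a fixed neighborhood of the compact set within time
$\tau$ with probability $O(e^{-c/\tau})$. By localization of martingale
problems \cite{SV}, we may therefore assume that $b$, or $\phi$ in the
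second case, is smooth and compactly supported in
$\mathbb{R}\times\mathbb{R}^n$. Consider one slot, started at $X(s)=x$.
Under Wiener measure write $X(s+\delta u)=x+\sqrt\delta B(u)$ for
$0\leq u\leq1$, and let $B^\circ(u)=B(u)-uB(1)$. Then
$\xi_i=\sin B_i^\circ(1/3)$ and $\tilde\xi_j=\sin B_j^\circ(2/3)$. Each of
these has mean zero and is independent of $B(1)$ and of the other
coordinates. Gaussian integration by parts gives
$$
\psi_1(u):=\bE[\xi_iB_i(u)]=e^{-1/9}\big(\min(u,\tfrac13)-\tfrac u3\big),
\qquad
\psi_2(u):=\bE[\tilde\xi_jB_j(u)]
=e^{-1/9}\big(\min(u,\tfrac23)-\tfrac{2u}3\big),
$$
and the same formulas hold with $B^\circ$ in place of $B$. Put
$c_1=\int_0^1\psi_1\,d\psi_2=e^{-2/9}/54$ and
$c_2=\int_0^1\psi_1\psi_2\,du>0$.

The Girsanov density of the slot is
$\exp(\sqrt\delta\int b\cdot dB-\frac\delta2\int|b|^2du)$. By Taylor's
formula it equals
$$
F_0(B(1))+\delta\sum_{p,q}\partial_pb_q(s,x)\int_0^1B_p\,dB_q
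+O(\delta^{3/2})
$$
for some function $F_0$, with the error measured in $L^1$ uniformly in
$(s,x)$. After multiplication by $\xi_i\tilde\xi_j$, only the terms with
$\{p,q\}=\{i,j\}$ have nonzero mean. Since $\int\psi_2\,d\psi_1=-c_1$, the
diffusion satisfies
\begin{equation}
\bE_{s,x}[\xi_i\tilde\xi_j]
=c_1\delta\,(\partial_ib_j-\partial_jb_i)(s,x)+O(\delta^{3/2}),\qquad
\big|\bE_{s,x}[\xi f(X(s+\delta))]\big|\leq C\delta\|f\|_\infty,
\label{eqn:slot1}
\end{equation}
where $\xi$ is either $\xi_i$ or $\tilde\xi_j$.

If $b=\nabla\phi$, It\^o's formula turns the density into
$\exp\{\phi(s+\delta,X(s+\delta))-\phi(s,x)-\int V\,dt\}$. Expanding $V$
around the straight path $x+\sqrt\delta\,uB(1)$, we find that the density
equals
$$
F_1(B(1))\Big\{1-\delta^{3/2}\int_0^1
\nabla V\big(s+\delta u,x+\sqrt\delta\,uB(1)\big)\cdot B^\circ du
-\frac{\delta^2}2\sum_{p,q}\partial_p\partial_qV(s,x)
\int_0^1B_p^\circ B_q^\circ\,du\Big\}+O(\delta^{5/2}),
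$$
where $F_1(B(1))=1+O(\sqrt\delta)$ in $L^2$. The term linear in $B^\circ$
has mean zero against $\xi_i\tilde\xi_j$. Hence
\begin{equation}
\bE_{s,x}[\xi_i\tilde\xi_j]
=-c_2\delta^2\partial_i\partial_jV(s,x)+O(\delta^{5/2}),\qquad
\big|\bE_{s,x}[\xi f(X(s+\delta))]\big|\leq C\delta^{3/2}\|f\|_\infty .
\label{eqn:slot2}
\end{equation}

For a term of (\ref{eqn:U}) with $l\neq k/2$, apply the second estimate in
(\ref{eqn:slot1}) or (\ref{eqn:slot2}) to the later slot and then to the
earlier one. These terms contribute $O(\delta^2)$ in total in the first
case and $O(\delta^3)$ in the second. For $l=k/2$ apply the first
estimate, and note that $X$ moves by $O(\sqrt\tau)$ in mean between time
$t$ and the start of that slot. Since $\tau\to0$ and
$\delta/\omega_k\to0$, this proves (\ref{eqn:curl}) and (\ref{eqn:mixed}).

\bigskip

We can now prove the statements of case (I). Take $k$ to be the largest
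multiple of $4$ not exceeding $\delta^{-1/2}$. Let $G$ be the indicator of
$X(t)\in O$, where $O$ is a closed ball in $D$. The bound
(\ref{eqn:small}) is $O(e^{-c/\sqrt\delta})$. Comparing it with
(\ref{eqn:curl}) we obtain
$\bQ[G\,(\partial_ib_j-\partial_jb_i)(t,X(t))]=0$. The law of $X(t)$
charges every ball in $D$, by Girsanov's theorem in a tube around a
segment. Therefore $\partial_ib_j=\partial_jb_i$ everywhere, and
$b=\nabla\phi$ with $\phi$ smooth because $D$ is convex. The same
comparison with (\ref{eqn:mixed}) now gives $\partial_i\partial_jV=0$ for
all $i\neq j$. The slices of $D$ with $x_i$ fixed are connected, so
$\partial_iV$ depends only on $(t,x_i)$. Thus $V=\sum_iV_i(t,x_i)$, and
$h=e^\phi$ satisfies (\ref{eqn:main}). This proves (I-1).

For (\ref{eqn:dyson}) we have $\phi=\frac\beta2\log h_n$, and $V$ is the
Calogero potential:
\begin{equation}
V=g\sum_{i<j}\frac1{(x_j-x_i)^2},\qquad
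\partial_i\partial_jV=-\frac{6g}{(x_j-x_i)^4},\qquad
g=\frac{\beta(\beta-2)}4 .
\label{eqn:calogero}
\end{equation}
So $g=0$, which proves (I-2).

In (I-3) we can take $\phi$ independent of time, and then $V$ is
homogeneous of degree $-2$. Each $V_i'$ is homogeneous of degree $-3$ and
smooth on all of $\mathbb{R}$, so it vanishes. Thus $V$ is constant, hence
zero, and $h$ is harmonic. Let
$f_n(t;y|x)=p^{(2)}_t(x,y)h_n(x)/h_n(y)$ be the density of Brownian motion
killed on leaving $\bW_n$. By Girsanov's theorem on an exhaustion of
$\bW_n$ by compact sets, the probability of no meeting during a period $t$
started at $x$ is $h(x)^{-1}\int f_n(t;y|x)h(y)\,dy$. Since $X(1/4)$
charges every ball and the walkers never meet, (\ref{eqn:dunkl}) gives
$$
\frac{h(x)}{h_n(x)}=C_{n,2}\,t^{-n^2/2}\int_{\bW_n}
e^{-(|x|^2+|y|^2)/2t}{\cal J}_2(x,y/t)\,h_n(y)h(y)\,dy
$$
for $t=1/4$, $t=1/2$ and a dense set of $x$. By the bounds on
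${\cal J}_2$, finiteness at $t=1/2$ for one $x$ justifies dominated
convergence at $t=1/4$ for all bounded $x$. So the identity at $t=1/4$
holds on all of $\bW_n$, and $h/h_n$ has a finite positive limit at the
origin. Scale invariance of $b$ means that
$(h/h_n)(\lambda x)=c(\lambda)(h/h_n)(x)$. Letting $x\to0$ gives
$c(\lambda)=1$, and then letting $\lambda\to0$ shows that $h/h_n$ is
constant. This proves (I-3).

\bigskip

To prove (II-1) we repeat the test in many windows and combine the
outcomes in a bounded product, a device taken from McLeish \cite{McL74}.
Since $d_\beta(K,M)$ is nonincreasing in $M$, it suffices to treat large
$M$. Take $(i,j)=(1,2)$ and a closed ball $O\subset\bW_n$. By
(\ref{eqn:dunkl}), $\bP^{(\beta)}_x(X(t)\in O)\geq p_0>0$ for
$1/3\leq t\leq2/3$. With a large constant $C_1$ and a small constant
$\epsilon_0\leq1$, set
$$
k=4\lceil C_1\log M\rceil,\qquad \tau=\frac1{C_1M\log M},\qquad
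N=\Big\lfloor\frac1{3\tau}\Big\rfloor,\qquad t_m=\frac13+m\tau,
$$
$$
U_m=\mathbf{1}\{X(t_m)\in O\}\,U(t_m),\qquad
\Pi_m=\prod_{l=0}^{m-1}\Big(1+\frac{\mathrm{i}\epsilon_0}{\sqrt N}U_l\Big).
$$
Then $|\Pi_m|^2\leq e^{\epsilon_0^2}$ for $m\leq N$, and
\begin{equation}
\Pi_m-1=\frac{\mathrm{i}\epsilon_0}{\sqrt N}\sum_{l=0}^{m-1}\Pi_lU_l .
\label{eqn:tele}
\end{equation}
Apply (\ref{eqn:small}) to each summand. Since $\Lambda\leq M^K$, we can
choose $C_1$, depending only on $K$ and $O$, so that
$|\bQ[\Pi_N]-1|\leq M^{-2}$.

Under $\bP^{(\beta)}_x$, by (\ref{eqn:mixed}) and (\ref{eqn:calogero}),
$\operatorname{sgn}(g)\,\bE[U_l|{\cal F}_{t_l}]$ lies between
$c\,\omega_k\delta^2$ and $C\omega_k\delta^2$ when $X(t_l)\in O$, and is
zero otherwise. Hence (\ref{eqn:tele}) gives $\bE\Pi_m=1+o(1)$ uniformly
in $m$, and so
$\bE|\Pi_m-1|^2\leq e^{\epsilon_0^2}-1+o(1)\leq4\epsilon_0^2$. It follows
that
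$$
\operatorname{sgn}(g)\,\operatorname{Re}\bE[\Pi_lU_l]
\geq(cp_0-2C\epsilon_0)\,\omega_k\delta^2 .
$$
Fix $\epsilon_0\leq cp_0/(4C)$ and sum over $l$. Since
$\delta=\tau/(3k+1)$, we obtain
$$
|\bE\Pi_N-1|\geq c'\sqrt N\,\omega_k\delta^2
\geq c''\tau^{3/2}k^{-5/2}\geq c'''M^{-3/2}(\log M)^{-4}.
$$
The variable $\Pi_N$ is a function of the visible path and is bounded by
$2$. Comparing its two expectations proves (\ref{eqn:lower}).

\bigskip

We turn to the example for (II-2). Let $\beta>2$, so that $g>0$, and for
large $M$ define $\kappa>0$ by
\begin{equation}
\kappa^2\Big(\frac M2+\frac13\Big)=g .
\label{eqn:kappa}
\end{equation}
The visible walkers are independent standard Brownian motions started from
$x$, and the system is killed when two of them meet. For each pair $i<j$
there is one hidden walker $Y$, whose {\it partners} are $X_i$ and $X_j$.
It is driven by $\sqrt M\,W$, where $W$ is its own independent standard
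Brownian motion. It is kept in $[X_i,X_j]$ by Skorokhod reflection off its
partners \cite{BKR}. It does not move them, and it ignores all other
walkers. Its internal state $\sigma\in\{i,j\}$ is the partner it touched
last. Initially $Y=x_i$ and $\sigma=i$. Whenever $\sigma$ changes, the
system is killed with probability $1-\cos\kappa$. We condition on survival
up to time $T=M^3$. The idea is that a gap $r$ is crossed about $M/r^2$
times per unit time, so that the killing rate is close to $g/r^2$.

First we check that this is a $(K,M)$ contact system with $K$ depending
only on $n$. A subsystem follows the same rules, with absent partners
ignored. Condition (C1) is clear. By looking at the last time at which $Y$
touched either partner, we see that on any interval $[0,t]$ before the
killing time
\begin{equation}
\sup_{s\leq t}|Y(s)-Y(0)|\leq\sqrt M\osc W+\osc X_i+\osc X_j ,
\label{eqn:osc}
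\end{equation}
where $\osc$ denotes the oscillation on $[0,t]$. This gives (C2).

For (C3) we use the coupling criterion. By scale invariance we may take
$t=1$, and we let the two runs occupy $[1,2]$ and $[0,2]$. Their visible
paths can be coupled so that, with probability bounded below, they stay
within distance $1$ of their starting points and agree on $[3/2,2]$. If
two visible walkers meet, a run is killed. Otherwise we fix these paths
and couple the hidden walkers independently of each other. If $Y$ starts
farther than $3\sqrt M$ from its partners, we couple its two drivers so
that they stay within $\sqrt M$ of zero and have equal final values. Then
neither copy touches a partner. If $Y$ starts within $3\sqrt M$ of a
partner, say $X_j$, we use a common driver on $[3/2,2]$. We ask that both
drivers oscillate by at most $\sqrt M$ before time $3/2$, and that the
common one then rise by $10\sqrt M$. The two copies keep their order on
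$[3/2,2]$, and by (\ref{eqn:osc}) the lower one must touch $X_j$. From
then on their positions and internal states agree. All these events have
probabilities bounded below uniformly in $M$, so (C3) holds.

Next we compute the probability of survival given the visible paths. Run
the system without killing, each pair up to its meeting time, and let
$\bE^X$ denote expectation given $X$. Fix a pair $i<j$ and put
$$
r=X_j-X_i,\qquad A_t=\int_0^t\frac{ds}{r(s)^2},\qquad
\rho=\frac{|Y-X_\sigma|}{r}\in[0,1).
$$
Recall that $A_t\uparrow\infty$ at the meeting time. Let $\nu_t$ be the
number of changes of $\sigma$ up to time $t$. Fix $0<\epsilon<1/10$ and
set
$$
L=M^\epsilon,\qquad a_0=M^{-1+\epsilon},\qquad \eta=M^{-1/2+\epsilon}.
$$
A quantity is called {\it negligible} if it is $O(M^{-p})$ for every $p$.
We will prove shortly that, outside an event of negligible probability,
\begin{equation}
\bE^X[(\cos\kappa)^{\nu_t}]
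=c_M\,e^{-gA_t}\big(1+O(M^{-3/2+3\epsilon})\big)
\quad\text{for all $t$ with }a_0\leq A_t\leq L,
\label{eqn:pair}
\end{equation}
where $c_M=1+O(1/M)$ is deterministic.

Let us first deduce (\ref{eqn:sharp}) from it. The event $A_T<a_0$ has
negligible probability. If $A_T>L$, then $e^{-gA_T}$ is negligible, and so
is $\bE^X[(\cos\kappa)^{\nu_T}]$, by (\ref{eqn:pair}) and monotonicity in
$t$. The hidden walkers are independent given $X$. Hence the probability
of survival given $X$ is
\begin{equation}
c_M^{n(n-1)/2}\,{\cal R}\,\big(1+O(M^{-3/2+3\epsilon})\big),\qquad
{\cal R}=\mathbf{1}\{\text{no meeting up to }T\}
\exp\Big(-\int_0^TV(X(s))\,ds\Big),
\label{eqn:surv}
\end{equation}
up to a remainder of negligible $L^1$ norm. Here $V$ is given by
(\ref{eqn:calogero}). Dyson Brownian motion has no collisions for
$\beta\geq1$ \cite{CL97}. By Girsanov's theorem, Wiener measure weighted
by ${\cal R}$ is therefore $\bP^{(\beta)}_x$ weighted by
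$(h_n(x)/h_n(X(T)))^{\beta/2}$. Put
$H_t(y)=\bE^{(\beta)}_y[h_n(X(t))^{-\beta/2}]$. From (\ref{eqn:dunkl}),
$$
H_t(y)=C\,t^{-\beta n(n-1)/8}
\Big\{1+O\Big(\frac{|y|}{\sqrt t}\,e^{C'|y|^2/t}\Big)\Big\}.
$$
In particular $\bE{\cal R}\geq cM^{-3\beta n(n-1)/8}$. So the cost is at
most $M^K$ for $K\geq K_0(n,\beta)$ and large $M$, and the remainder in
(\ref{eqn:surv}) is still negligible after normalization. The visible law
is thus within $O(M^{-3/2+3\epsilon})$ in total variation of the law with
density ${\cal R}/\bE{\cal R}$. Restricted to $[0,1]$, the latter has
density proportional to $H_{T-1}(X(1))$ with respect to
$\bP^{(\beta)}_x$. Since $X(1)$ has Gaussian tails, this density is
$1+O(T^{-1/2})=1+O(M^{-3/2})$ in $L^1$. As $\epsilon$ is arbitrary, this
and (\ref{eqn:lower}) give (\ref{eqn:sharp}).

\bigskip

Now we prove (\ref{eqn:pair}). Let $\pi$ be the law under which $\sigma$
is uniform on $\{i,j\}$ and $\rho$ is independent of it, with density
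$2(1-\rho)$ on $[0,1]$. We begin by showing that the visible path reveals
little about $(\rho,\sigma)$. There is an event ${\cal G}$, determined by
$X$ and with negligible complement, on which
\begin{equation}
\big|\bE^X[\chi(\rho_t,\sigma_t)]-\pi(\chi)\big|\leq C\eta
\quad\text{whenever }a_0\leq A_t\leq L.
\label{eqn:mix}
\end{equation}
Here $\chi$ is any function that is bounded and Lipschitz in $\rho$, and
$C$ depends only on these two bounds.

Let $s_m$ be the stopping time at which $A=ma_0$. Let ${\cal G}$ be the
event that, for every $0\leq m\leq L/a_0$, both partners stay within
$\eta r(s_m)$ of their positions at time $s_m$ during the next
$4a_0r(s_m)^2$ units of time. By the strong Markov property each of these
conditions fails with probability $O(e^{-cM^\epsilon})$, so the complement
of ${\cal G}$ is negligible. On ${\cal G}$ that period contains
$[s_m,s_{m+2}]$. Fix $X$ in ${\cal G}$ and $t\in[s_{m+1},s_{m+2}]$.
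Translate and rescale diffusively so that $X_i(t)=0$ and $X_j(t)=1$. Then
$t-s_m\geq a_0/2$, and during $[s_m,t]$ the partners stay within
$\vartheta=3\eta$ of $0$ and $1$.

Consider the backward Brownian motion $\Gamma(u)=\sqrt M(W(t)-W(t-u))$.
Let $u_-$ and $u_+$ be the first times at which its range has length
$1-3\vartheta$ and $1+3\vartheta$. Since $M(t-s_m)\geq M^\epsilon/2$, we
have $u_+\leq t-s_m$ except with negligible probability. Suppose that
$\Gamma$ is at its minimum at time $u_-$; the other case is symmetric. Let
$y=\Gamma(u_*)$ be its maximum on $[0,u_-]$. Except with probability
$O(\vartheta)$, after $u_-$ the path $\Gamma$ falls by $6\vartheta$ before
it rises by $1/2$. On this event the driver falls by $1+3\vartheta$ during
$[t-u_+,t-u_*]$, so $Y$ touches $X_i$ at some time $s'$ in this interval.
Also, the driver never rises by as much as $1-2\vartheta$ within
$[t-u_+,t]$, so $Y$ cannot cross to $X_j$ during $[s',t]$. Therefore
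$\sigma_t=i$, and the one-sided Skorokhod formula gives
$$
\rho_t=Y(t)=\max_{s'\leq s\leq t}\{X_i(s)+\Gamma(t-s)\}=y+O(\vartheta).
$$
With $\ell=1-3\vartheta$, the probability that $\Gamma$ is at its minimum
at $u_-$ and has its maximum in $dy$ is $(\ell-y)\,dy/\ell^2$. Indeed, it
must reach $y$ before $y-\ell$, and then reach $y-\ell$ before $y+dy$.
This is the density of $\pi$ on $\{\sigma=i\}$ up to $O(\vartheta)$, which
proves (\ref{eqn:mix}).

While $\sigma=i$, It\^o's formula gives
$$
d\rho=\frac{\sqrt M\,dW-(1-\rho)\,dX_i-\rho\,dX_j}{r}+(2\rho-1)\,dA,
\qquad
d\langle\rho\rangle=\{M+(1-\rho)^2+\rho^2\}\,dA,
$$
apart from a reflection term carried by $\{\rho=0\}$. While $\sigma=j$,
the same holds with $(W,X_i,X_j)$ replaced by $(-W,-X_j,-X_i)$. Define
$$
\Theta_t=e^{gA_t}(\cos\kappa)^{\nu_t}\cos(\kappa\rho_t).
$$
When $\sigma$ changes, $\rho$ jumps from $1$ to $0$ and $\nu$ increases by
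one, so $\Theta$ is continuous. The reflection term does not contribute to
$d\Theta$, because $\cos(\kappa\rho)$ has zero derivative at $\rho=0$.
Using (\ref{eqn:kappa}) we obtain $\Theta_0=1$ and
\begin{equation}
\frac{d\Theta}{\Theta}=\mp\kappa\sqrt M\tan(\kappa\rho)\frac{dW}r
+\kappa^2\,\frac{\chi_1\,dX_i+\chi_2\,dX_j}{r}+\kappa^2\chi_3\,dA .
\label{eqn:theta}
\end{equation}
Up to uniform errors $O(\kappa^2)$, the coefficients are
$$
(\chi_1,\chi_2)=
\begin{cases}
(\rho(1-\rho),\ \rho^2)&\text{if }\sigma=i,\\
(-\rho^2,\ -\rho(1-\rho))&\text{if }\sigma=j,
\end{cases}
\qquad \chi_3=2\rho-3\rho^2-\tfrac16 .
$$
Since $\pi(\rho)=1/3$ and $\pi(\rho^2)=1/6$, each of these three
expressions has mean zero under $\pi$. This is the reason for the term
$1/3$ in (\ref{eqn:kappa}). We also write
$1/\cos(\kappa\rho)=c_M+\kappa^2\chi_4(\rho)$, with $c_M$ chosen so that
$\pi(\chi_4)=0$. The function $\chi_4$ is bounded and Lipschitz uniformly
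in $M$.

From now on all processes are stopped when $A=L$, which is a stopping time
of $X$. Since $\kappa^2=O(1/M)$, the quadratic variation and the total
drift of the right side of (\ref{eqn:theta}) are $O(L/M)$. Hence
$\sup_t|\Theta_t-1|=O(\eta)$ in every $L^p$. Put
$m_q(t)=\bE^X[\Theta_t\chi_q(\rho_t,\sigma_t)]$ for $1\leq q\leq4$.
Writing $\Theta=1+(\Theta-1)$ and using (\ref{eqn:mix}), we get
\begin{equation}
|m_q(t)|\leq C\,\Xi+C\,\mathbf{1}\{A_t<a_0\},\qquad
\Xi=\eta+\mathbf{1}_{{\cal G}^c}+\bE^X\sup_t|\Theta_t-1|,
\label{eqn:mq}
\end{equation}
and $\Xi=O(\eta)$ in every $L^p$.

Now average (\ref{eqn:theta}) over $W$. The integrands are nonanticipating
functionals of the independent processes $X$ and $W$. So the $dW$ integral
has mean zero, and the stochastic Fubini theorem gives
$$
\bE^X\Theta_t-1=\kappa^2\int_0^t\frac{m_1\,dX_i+m_2\,dX_j}{r}
+\kappa^2\int_0^tm_3\,dA .
$$
By (\ref{eqn:mq}) and the Burkholder--Davis--Gundy inequality, the
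supremum of the right side over $t$ has $L^p$ norm at most
$$
C_p\,\kappa^2\big(\sqrt{a_0}+\sqrt L\,\eta+a_0+L\eta\big)
=O(M^{-3/2+2\epsilon}).
$$
Finally,
$$
e^{gA_t}\,\bE^X[(\cos\kappa)^{\nu_t}]
=\bE^X\Big[\frac{\Theta_t}{\cos(\kappa\rho_t)}\Big]
=c_M\,\bE^X\Theta_t+\kappa^2m_4(t),
$$
and $|m_4(t)|\leq C\,\Xi$ when $A_t\geq a_0$. Markov's inequality with
arbitrarily large $p$ gives (\ref{eqn:pair}). This completes the proof of
(II-2).

\bigskip

The result of case (I) also covers walkers with a wall, the second setting
of \cite{KT}, because (C1)--(C3) allow killing or reflection at the
origin. Take $D=\{0<x_1<\cdots<x_n\}$ and the chiral drift
$$
b=\nabla\log\Big[\prod_{i<j}(x_j^2-x_i^2)^{\beta/2}\prod_ix_i^\gamma\Big],
\qquad \beta,\gamma>0.
$$
Its potential in (\ref{eqn:mixed}) is
$$
V=g\sum_{i<j}\Big\{\frac1{(x_j-x_i)^2}+\frac1{(x_j+x_i)^2}\Big\}
+\frac{\gamma(\gamma-1)}2\sum_i\frac1{x_i^2},
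$$
so $\partial_i\partial_jV=-6g\{(x_j-x_i)^{-4}-(x_j+x_i)^{-4}\}$. By (I-1),
a contact system can produce this drift only if $\beta=2$, whatever
$\gamma$ is. The process with a wall in \cite{KT} is the case $\beta=2$,
$\gamma=1$.

To summarize, in a finite system that satisfies (C1)--(C3) and is
conditioned at finite cost, a visible diffusion can feel long-range forces
only through a Doob transform of independent particles. Among
time-homogeneous, scale invariant and noncolliding diffusions in $\bW_n$
with unit noise, this leaves only the one obtained from vicious walkers.
Every Dyson Brownian motion with $\beta>2$ can nevertheless be approached
by making hidden walkers fast, and the best possible error is
$M^{-3/2+o(1)}$. For $0<\beta<2$, which includes the GOE value, we have
proved the lower bound but have no matching example. Systems with
infinitely many hidden walkers also remain to be studied.

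\end{document}
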